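\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Arr}{\mathrm{Arr}}
\newcommand{\Emp}{\mathrm{emp}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Cells}{\mathrm{cells}}
\newcommand{\First}{\mathrm{first}}
\newcommand{\Last}{\mathrm{last}}
\newcommand{\Sorted}{\mathrm{sorted}}

\begin{document}
\sloppy

\title{Symbolic Heaps with Presburger Summaries of Array Contents:\\
Definability, Negation and Entailment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies symbolic heaps in which an array carries a summary of
its contents, such as its sum, or its minimum, maximum and sortedness.
The summary must respect concatenation, and its values and its
concatenation must be definable in Presburger arithmetic. Existential
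variables may occur in addresses, sizes and contents. We prove that any
value which such a formula determines uniquely can be computed by a fixed
nest of binary searches. This has two consequences. Relative to an
antecedent, the formulas whose negation is expressible are exactly those
equivalent to finitely ambiguous ones, which cut a heap in a bounded
number of ways. Moreover, an entailment can be split without loss at any
precise separating conjunct of its succedent. We also prove that finite
ambiguity is decidable, and that entailments with a finitely ambiguous
succedent are decidable by a translation into Presburger arithmetic. The
main idea is to regard potential witnesses as unions of intervals and to
pierce them with a bounded number of points.
\end{abstract}

\section{Introduction}

Verifiers based on separation logic describe memory by \emph{symbolic
heaps} $\exists\vec y(\Pi\land\Sigma)$. Here $\Pi$ is a formula of
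arithmetic and $\Sigma$ is a separating conjunction of atoms. For programs
with arrays the atoms are $t\mapsto u$, a single cell, and $\Arr(t,u)$,
the block of cells from $t$ to $u$. An \emph{assertion} is a finite
disjunction of symbolic heaps. A verifier has to decide entailments
$A\vdash B$ between assertions, and existential variables in $B$ are the
main obstacle.

Two decision procedures for arrays allow such variables. Brotherston et
al.~\cite{BGK} exclude them from the contents of cells. Kimura and
Tatsuta~\cite{KT17} exclude them from the sizes of arrays. The extensions
by lists~\cite{KT21} and by heap lists~\cite{SWS} require quantifier-free
succedents. Two questions are raised at the end of~\cite{KT17}: whether
the condition on sizes can be removed, and how to find a point at which an
entailment splits into smaller ones.

In all these systems $\Arr$ says nothing about contents. Yet an
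existential address is typically specified through contents, as with the
end of a string or the position of a pivot. We therefore add an atom
$\Arr(t,u;z)$, in which the tuple $z$ is a \emph{summary} of the contents
of the array. Our motivating example is
\begin{equation}\label{eq:ex}
\begin{array}{l}
\Sorted(z)\land\First(z)\le x<\Last(z)\land\Arr(l,r;z)\\[2pt]
\quad\vdash\ \exists i\,z'z''\bigl(\max(z')\le x<\min(z'')\land
\Arr(l,i;z')*\Arr(i+1,r;z'')\bigr).
\end{array}
\end{equation}
It says that a sorted array can be partitioned at $x$. Both sizes and
contents are existential. The witness $i$ is unique, but it depends on
unboundedly many cells.

We work with an arbitrary \emph{Presburger summary}: one that respects
concatenation, and whose set of values and concatenation are definable in
Presburger arithmetic. We call $B$ \emph{finitely ambiguous under} $A$ if
there is a bound, uniform over the models of $A$, on the number of ways in
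which the content-reading atoms of $B$ can cut the heap. The results are
as follows.

\begin{enumerate}
\item \emph{Definability.} If an assertion determines the values of some
of its variables, then a fixed nest of binary searches computes these
values from summaries of intervals (Theorem~\ref{thm:def}). The other
existential variables are unrestricted.
\item \emph{Negation.} The formula $A\land\neg B$ is equivalent to an
assertion if and only if $B$ is equivalent, on the models of $A$, to an
assertion that is finitely ambiguous under $A$ (Theorem~\ref{thm:neg}).
\item \emph{Splitting.} If $B_1$ is precise, then $A\vdash B_1*B_2$ is
equivalent to a computable pair of entailments $A_1\vdash B_1$ and
$A_2\vdash B_2$ (Theorem~\ref{thm:split}).
\item \emph{Decidability.} It is decidable whether $B$ is finitely
ambiguous under $A$, and if so, validity of $A\vdash B$ is decidable
(Theorems~\ref{thm:trans} and~\ref{thm:cond}).
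\end{enumerate}
The class in the last item contains that of~\cite{KT17}, and the class
of~\cite{BGK} reduces to it. Some condition is necessary, because
unrestricted entailment is undecidable even without summaries
(Section~\ref{sec:other}).

The basic idea is the following. Cut a heap into pieces and record only
the summary of each piece. We look for a bounded number of cuts after
which this record settles whether $B$ holds. Call a union of a few
intervals a \emph{repair} if $B$ can be made true by rewriting the heap
there without changing the summaries of these intervals. Disjoint repairs
can be carried out together, so a finitely ambiguous $B$ has few disjoint
repairs in a counter-model. A piercing theorem then gives a few cuts that
meet all repairs. For definability we choose the cuts by monotone
searches, and when there are many disjoint repairs we let them vote on the
answer.

Several ingredients come from earlier work. Listing a heap in address
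order, and translating into a $\forall\exists$ formula, are ideas
of~\cite{KT17}. Our use of rounds follows the classical construction of
decision trees from certificates~\cite{BI}, where a witness reads only
boundedly many cells. Piercing of unions of intervals is due to
Gy\'arf\'as and Lehel~\cite{GL}, whose recursive method inspired
Section~\ref{sec:def}. Polynomial bounds are due to Kaiser~\cite{Kaiser}
and Alon~\cite{Alon}.

Unambiguity is known to help with inclusion, complementation and
separation for automata with counters or weights over finite
alphabets~\cite{CFM,BCKN,CH,CL}. The closest of these results is that of
Bostan et al.~\cite{BCKN}, who decide inclusion of weakly-unambiguous
Parikh automata by counting words. Our summaries may compare unbounded
data, and our proofs do not count. Among array logics, array folds
logic~\cite{DHK} has summaries but no quantifiers over indices, and the
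array property fragment~\cite{BMS} has restricted quantifiers but no
general summaries.

Section~2 defines the system. Section~3 presents the decision procedure
and Section~4 proves it correct. Section~5 decides finite ambiguity.
Section~6 treats definability, negation and splitting. Section~7 lists
remaining problems.

\section{Separation Logic with Array Contents}

This section adds summaries to the symbolic heaps of~\cite{KT17} and
compares finite ambiguity with the known conditions. We write $[a,b]$ for
an interval of integers.

\subsection{Summaries}

A \emph{Presburger summary} is a map $\mu$ from nonempty words over $\N$
to $\N^d$ with the following properties.
\begin{description}
\item[(S1)] The first two components of $\mu(w)$ are the length and the
first letter of $w$.
\item[(S2)] $\mu(vw)$ depends only on $\mu(v)$ and $\mu(w)$. We write it
$\mu(v)\cdot\mu(w)$.
\item[(S3)] The image $R$ of $\mu$ and the graph of the product on $R$ are
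given by Presburger formulas.
\end{description}
The map may depend on parameters. These are variables that are never bound
in assertions and that may occur in the formulas of (S3). We fix one
summary throughout the paper.

\medskip\noindent{\bf Examples.}
The \emph{plain summary} has only the two components of (S1). One may add
the sum of the letters.

The \emph{order summary} consists of the length, the first, last, least
and greatest letters, and a bit that tells whether the word is sorted. For
each parameter $p$, one may add the number of letters less than $p$ and
the number of letters equal to $p$. The product is clearly definable. For
the image, choose a subsequence of $w$ that keeps the first and last
letters, a least and a greatest letter, a descent if there is one, and one
letter of each occurring order type with respect to the parameters. Repeat
the kept letters until each order type occurs as often as in $w$. Thus $w$
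has the same summary as a word $v_1^{n_1}\cdots v_j^{n_j}$ with $j$
bounded, and the summary of this word is a Presburger function of the
$v_i$ and $n_i$.

\subsection{Symbolic Heaps with Summaries}

Terms $t,u$ and pure formulas $\Pi$ are those of Presburger arithmetic
over $\N$. With $z$ a $d$-tuple of terms, the syntax is
\[
\begin{array}{rcl}
\Sigma&::=&\Emp\mid t\mapsto u\mid\Arr(t,u)\mid\Arr(t,u;z)\mid\Sigma*\Sigma,\\
\phi&::=&\exists\vec y(\Pi\land\Sigma),\\
A,B&::=&\phi_1\lor\dots\lor\phi_n.
\end{array}
\]
A store $s$ maps variables to $\N$. A heap $h$ is a finite partial map
from $\N\setminus\{0\}$ to $\N$. For $[a,b]\subseteq\Dom(h)$ we write
$h[a,b]$ for the word $h(a)\cdots h(b)$. The array atoms are interpreted
by
\[
\begin{array}{lcl}
s,h\models\Arr(t,u)&\mbox{ iff }&s(t)\le s(u)\mbox{ and }\Dom(h)=[s(t),s(u)],\\
s,h\models\Arr(t,u;z)&\mbox{ iff }&s,h\models\Arr(t,u)\mbox{ and }
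\mu(h[s(t),s(u)])=s(z).
\end{array}
\]
As usual $\Emp$ holds of the empty heap, and $F*F'$ holds of a disjoint
union of a heap satisfying $F$ and a heap satisfying $F'$. By (S1) we may
treat $t\mapsto u$ as an abbreviation of
$\exists z(\First(z)=u\land\Arr(t,t;z))$. The plain summary gives the
expressive power of the system in~\cite{KT17}.

An entailment $A\vdash B$ is \emph{valid}, written $A\models B$, if every
model $(s,h)$ of $A$ satisfies $B$. Two formulas are \emph{equivalent
under} $A$ if they agree on all models of $A$.

\subsection{Ambiguity}

We call $\Arr(t,u;z)$ a \emph{reading atom}. A \emph{witness} of $B$ in
$(s,h)$ is a disjunct $\exists\vec y(\Pi\land\Sigma)$ of $B$ together with
values of $\vec y$ that make $\Pi\land\Sigma$ true. Its \emph{cut set}
consists of the values of $t$ and $u+1$ for all reading atoms
$\Arr(t,u;z)$ of $\Sigma$.

\begin{definition}
$B$ is \emph{$c$-ambiguous under} $A$ if in each model of $A$ the
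witnesses of $B$ have at most $c$ different cut sets. It is \emph{finitely
ambiguous under} $A$ if this holds for some $c\ge1$. It is
\emph{unambiguous} if its witnesses have at most one cut set in every
$(s,h)$.
\end{definition}

The succedent of~(\ref{eq:ex}) is unambiguous. So are the following
descriptions of a buffer that starts with a length-prefixed record, or
with a null-terminated string:
\[
\begin{array}{l}
\exists n\bigl(p\mapsto n*\Arr(p+1,p+n)*\Arr(p+n+1,q)\bigr),\\[2pt]
\exists e\,z\bigl(\min(z)>0\land\Arr(p,e;z)*e+1\mapsto0*\Arr(e+2,q)\bigr).
\end{array}
\]

\subsection{Other Systems with Arrays}\label{sec:other}

Under the condition of~\cite{KT17}, the store fixes the size of each atom
of the succedent. Given $\Dom(h)$, the order of the atoms then fixes their
addresses. Hence a disjunct with $m$ atoms has at most $m!$ cut sets, and
the succedent is finitely ambiguous.

Under the condition of~\cite{BGK}, the contents $u$ of the atoms
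$t\mapsto u$ of the succedent contain only free variables. Let $e$ be
their sum. Using the order summary, require every array of the antecedent
to have minimum greater than $e$. A witness can then read only the
points-to cells of the antecedent, so the succedent becomes finitely
ambiguous. Validity is unchanged. Indeed, if we overwrite the array cells
of a model by $e+1$, every witness in the new heap is a witness in the old
one.

No procedure works without some condition. We recall the usual encoding of
computations by arrays (compare~\cite{BMS}). Coding the configurations of
a two-counter machine by single numbers~\cite{Minsky} gives a Presburger
relation $\rho$ on $\N$ with undecidable reachability. We may assume that
$\rho$ is reflexive. For numerals $a,b$, the entailment
\[
\begin{array}{l}
1\mapsto a*2\mapsto a*\Arr(3,n)*n+1\mapsto b*n+2\mapsto b\\[2pt]
\ \vdash\exists i\,u\,v\bigl(\neg\rho(u,v)\land\Arr(1,i)*i+1\mapsto u*
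i+2\mapsto v*\Arr(i+3,n+2)\bigr)
\end{array}
\]
has a counter-model exactly when there is a $\rho$-path from $a$ to $b$.
So the size condition cannot simply be dropped, contrary to the conjecture
in~\cite{KT17}.

\section{Decision Procedure}

From now on $m\ge1$ bounds the number of atoms in each disjunct of the
assertions under discussion, and $k=2m$. Every cut set has at most $k$
elements.

\subsection{Cuts and Sketches}

We think of a number $y$ as the \emph{cut} between the cells $y-1$ and
$y$. It is \emph{inside} $[a,b]$ if $a<y\le b$. For a set $Y$ of cuts, the
\emph{$Y$-pieces} of $h$ are the maximal intervals contained in $\Dom(h)$
that have no cut of $Y$ inside. The $\emptyset$-pieces are called
\emph{blocks}. We write $g\equiv_Yh$ if the heaps $g$ and $h$ have the
same domain and the same summary on each $Y$-piece. To \emph{rewrite} an
interval of $\Dom(h)$ is to replace its contents by a word with the same
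summary.

\begin{lemma}\label{lem:basic}
{\rm(1)} If $Y\subseteq Y'$ and $g\equiv_{Y'}h$, then $g\equiv_Yh$.

{\rm(2)} If $g$ arises from $h$ by rewriting pairwise disjoint intervals
that have no cut of $Y$ inside, then $g\equiv_Yh$.

{\rm(3)} A witness in $(s,h)$ with cut set $C$ is a witness in $(s,g)$ for
all $g\equiv_Ch$.
\end{lemma}
\begin{proof}
Each claim follows from (S2). In (1), a $Y$-piece is a union of
consecutive $Y'$-pieces. In (2), each rewritten interval lies within one
$Y$-piece. In (3), the interval of a reading atom is a union of
consecutive $C$-pieces, and the other atoms depend only on the domain.
\qed
\end{proof}

Adding one cut to $Y$ adds at most one piece. If $Y$ is the cut set of a
witness, there are at most $m$ pieces, since no cut of $Y$ is inside an
atom.

An \emph{$n$-sketch} $Z$ is a list of triples $(a_i,b_i,z_i)$,
$1\le i\le n$, such that
\[
1\le a_1\le b_1<a_2\le b_2<\dots<a_n\le b_n
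\]
and $z_i$ is an element of $R$ with length component $b_i-a_i+1$. Let
$\Sk_n(Z)$ be the Presburger formula saying this. The \emph{pieces} of $Z$
are the intervals $[a_i,b_i]$, and its \emph{cuts} are the numbers $a_i$
and $b_i+1$. We put
\[
\Sigma_Z=\Arr(a_1,b_1;z_1)*\dots*\Arr(a_n,b_n;z_n).
\]
A \emph{model of} $Z$ is a heap satisfying $\Sigma_Z$. Every sketch has a
model. The $Y$-pieces of $h$ and their summaries form a sketch $Z(h,Y)$,
whose models are exactly the heaps $g\equiv_Yh$.

\subsection{Translation}

For an assertion $B$, the Presburger formula $\Fit_B(Z)$ says that there
are a disjunct $\exists\vec y(\Pi\land\Sigma)$ of $B$ and values of
$\vec y$ such that
\begin{itemize}
\item $\Pi$ holds;
\item the intervals of the atoms of $\Sigma$ are nonempty and pairwise
disjoint, and have the same union as the pieces of $Z$;
\item for each reading atom $\Arr(t,u;z)$ of $\Sigma$, the interval
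$[t,u]$ is the union of consecutive pieces $i,\dots,j$ of $Z$, and
$z=z_i\cdots z_j$.
\end{itemize}
Equality of the two unions needs no quantifier. It suffices to compare
membership at all left endpoints and at all successors of right endpoints.
For an $n$-sketch $Z$ we define
\[
\Sat_B(Z)=\bigvee_{n'\le n+k}\exists Z'\bigl(\Sk_{n'}(Z')\land
\Fit_{\Sigma_Z}(Z')\land\Fit_B(Z')\bigr).
\]

\begin{lemma}\label{lem:fit}
Fix a store.

{\rm(1)} If $\Fit_B(Z)$ holds, every model of $Z$ satisfies $B$. If $h$
has a witness of $B$ whose cut set is contained in $Y$, then
$\Fit_B(Z(h,Y))$ holds.

{\rm(2)} $\Sat_B(Z)$ holds iff some model of $Z$ satisfies $B$.

{\rm(3)} $A\land B$ is equivalent to the assertion
\[
\bigvee_{n\le m+k}\exists Z\bigl(\Sk_n(Z)\land\Fit_A(Z)\land\Fit_B(Z)
\land\Sigma_Z\bigr).
\]
\end{lemma}
\begin{proof}
Claim (1) follows from the definitions and (S2). For (2), any model of a
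suitable $Z'$ is a model of $Z$ and of $B$. Conversely, if a model $g$ of
$Z$ has a witness with cut set $C$, take $Z'=Z(g,Y\cup C)$, where $Y$ is
the set of cuts of $Z$. For (3), cut a model at the cut sets of one
witness of $A$ and one witness of $B$, and use (1). \qed
\end{proof}

For a number $L$, the translation of $A\vdash B$ is
\[
P_L(A,B)=\bigwedge_{n\le L}\forall Z\bigl(\Sk_n(Z)\land\Fit_A(Z)\to
\Sat_B(Z)\bigr).
\]
It asks only that each small sketch of $A$ have \emph{some} model that
satisfies $B$. Validity clearly implies $P_L(A,B)$. The work lies in the
converse.

\medskip\noindent{\bf Example.}
Take a sketch that fits the antecedent of~(\ref{eq:ex}). Either the value
$x$ is passed between two neighboring pieces, or some piece has its first
letter at most $x$ and its last letter greater than $x$. In the second
case the piece has a model that can be cut right after its first cell. So
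$\Sat_B(Z)$ holds in both cases. If we drop $\Sorted(z)$, then $x=0$ and
the sketch with four one-cell pieces $0,1,0,1$ falsify the translation.

\subsection{Decidability}

\begin{theorem}[Correctness of the Translation]\label{thm:trans}
Let $B$ be $c$-ambiguous under $A$, and let $L=m+32cm^3$. Then
$A\land\neg B$ is equivalent to the assertion
\begin{equation}\label{eq:neg}
\bigvee_{n\le L}\exists Z\bigl(\Sk_n(Z)\land\Fit_A(Z)\land\neg\Sat_B(Z)
\land\Sigma_Z\bigr).
\end{equation}
In particular $A\models B$ iff $P_L(A,B)$ is valid.
\end{theorem}

\begin{theorem}[Checking the Condition]\label{thm:cond}
It is decidable whether $B$ is finitely ambiguous under $A$. If it is, a
bound $c$ can be computed.
\end{theorem}

These theorems are proved in Sections~\ref{sec:correct}
and~\ref{sec:cond}.

\begin{corollary}[Decidability of Entailment]
Validity of $A\vdash B$ is decidable when $B$ is finitely ambiguous under
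$A$. If the summary is fixed, the pure parts are existential Presburger
formulas, and a bound $c$ on the ambiguity is given in unary, then the
problem is {\rm coNEXP}-complete.
\end{corollary}
\begin{proof}
Compute $c$ and decide $P_L(A,B)$. For the second claim, we may take the
formulas of (S3) to be existential. Then $\Sk_n$, $\Fit$ and $\Sat$ are
existential formulas of polynomial size. So the universal closure of
$P_L(A,B)$ is a $\forall^*\exists^*$ sentence of polynomial size. Truth of
such sentences is coNEXP-complete~\cite{Haase}. The lower bound already
holds for the entailments $\Emp\vdash\exists\vec y(\Pi\land\Emp)$, whose
succedents are unambiguous. \qed
\end{proof}

\section{Correctness of the Translation}\label{sec:correct}

In this section we fix a store $s$ and a heap $h$. All heaps considered
have the domain of $h$. Let $M=1+\max\Dom(h)$, with $\max\emptyset=0$, and
let $\Gamma=[1,M]$. All cut sets of witnesses are subsets of $\Gamma$.

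\subsection{Local Rewriting}

For $U\subseteq\Gamma$ we write $g\approx_Uh$ for
$g\equiv_{\Gamma\setminus U}h$. This relation becomes coarser as $U$
grows. By (S1), $g\approx_\emptyset h$ means $g=h$. We put
$\Cells(U)=U\cup\{u-1\mid u\in U\}$. A \emph{$k$-interval} is a union of
at most $k$ intervals.

\begin{lemma}[Trimming]\label{lem:trim}
Let $g\equiv_Yh$ and $C\subseteq\Gamma$. Let $U$ be the union of the
maximal intervals of $\Gamma\setminus Y$ that meet $C$. Then
$C\subseteq Y\cup U$, and there is $g'$ with $g'\approx_Uh$ and
$g'\equiv_Cg$.
\end{lemma}
\begin{proof}
The inclusion is clear. The cuts inside a $Y$-piece form an interval of
$\Gamma\setminus Y$, so either all or none of them belong to $U$. Let $g'$
agree with $g$ on the $Y$-pieces that have a cut of $U$ inside, and with
$h$ on the others. Then $g'$ arises from $h$ by rewriting pieces with no
cut of $\Gamma\setminus U$ inside. It arises from $g$ by rewriting pieces
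with no cut of $Y\cup U$ inside. Apply Lemma~\ref{lem:basic}(2) twice.
\qed
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $g_i\approx_{U_i}h$ for $1\le i\le n$, where the sets $\Cells(U_i)$
are pairwise disjoint, and let $U=\bigcup_iU_i$. Then there is $g$ with
$g\approx_Uh$ and $g\approx_{U\setminus U_i}g_i$ for all $i$.
\end{lemma}
\begin{proof}
By (S1), $g_i$ arises from $h$ by rewriting the
$(\Gamma\setminus U_i)$-pieces of length at least two. These pieces are
contained in $\Cells(U_i)$, and all cuts inside them belong to $U_i$.
Perform the rewritings for all $i$ together and apply
Lemma~\ref{lem:basic}(2). \qed
\end{proof}

Let $B$ be an assertion and $Y\subseteq\Gamma$. A \emph{$Y$-repair} for
$B$ is a $k$-interval $U\subseteq\Gamma\setminus Y$ such that some
$g\approx_Uh$ has a witness of $B$ whose cut set is contained in
$Y\cup U$.

\begin{lemma}[Progress]\label{lem:progress}
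Let $Y\subseteq Y'\subseteq\Gamma$, and suppose that $Y'$ meets every
$Y$-repair for $B$. If $g\equiv_{Y'}h$, then every witness of $B$ in $g$
has a cut in $Y'\setminus Y$.
\end{lemma}
\begin{proof}
Suppose the cut set $C$ of a witness avoids $Y'\setminus Y$. Apply
Lemma~\ref{lem:trim} to $Y'$ and $C$. We obtain a $k$-interval $U$
disjoint from $Y'$, and a heap $g'\approx_Uh$ with the same witness. We
have $C\subseteq Y'\cup U$, and hence $C\subseteq Y\cup U$. So $U$ is a
$Y$-repair that $Y'$ does not meet. \qed
\end{proof}

\subsection{Small Sketches of Counter-Models}

We use the following theorem of Alon~\cite{Alon}.

\begin{quote}
If a finite family of nonempty $k$-intervals has no $c+1$ pairwise
disjoint members, then some set of at most $2k^2c$ points meets every
member.
\end{quote}
It is stated there for closed intervals of the real line. Our intervals
have integer endpoints, so the points may be rounded down to integers.

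\begin{lemma}\label{lem:cert}
Let $B$ be $c$-ambiguous under $A$, let $s,h\models A\land\neg B$, and let
$Y_0$ be the cut set of a witness of $A$. Then there is $Y\supseteq Y_0$
with $|Y\setminus Y_0|\le4ck^3$ such that no $g\equiv_Yh$ satisfies $B$.
\end{lemma}
\begin{proof}
Let $Y_0\subseteq Y\subseteq\Gamma$. We first show that $4ck^2$ cuts
suffice to meet all $Y$-repairs.

Let $U$ be a $Y$-repair, with heap $g$ and cut set $C$. Then $C$ meets
$U$. Otherwise $g\equiv_Ch$, and $h$ would satisfy $B$. In particular $U$
is nonempty.

Suppose $U_1,\dots,U_{c+1}$ are $Y$-repairs, with heaps $g_i$ and cut sets
$C_i$, and the sets $\Cells(U_i)$ are pairwise disjoint. Let $g$ be given
by Lemma~\ref{lem:glue}. All $U_i$ avoid $Y_0$, so $g\equiv_{Y_0}h$, and
$g$ satisfies $A$. The set $C_i\subseteq Y\cup U_i$ avoids $U_j$ for
$j\ne i$. So $g\equiv_{C_i}g_i$, and $C_i$ is the cut set of a witness in
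$g$. Since $C_i$ meets $U_i$, the sets $C_i$ are distinct. This
contradicts $c$-ambiguity.

The sets $\Cells(U)$ are $k$-intervals. By Alon's theorem, some set $T$ of
at most $2k^2c$ points meets $\Cells(U)$ for every $Y$-repair $U$. Then
\[
Y'=Y\cup\bigl(\{p,\,p+1\mid p\in T\}\cap\Gamma\bigr)
\]
meets every $Y$-repair.

Repeat this step $k$ times to obtain
$Y_0\subseteq Y_1\subseteq\dots\subseteq Y_k$. Suppose that
$g\equiv_{Y_k}h$ has a witness of $B$ with cut set $C$. By
Lemma~\ref{lem:progress}, $C$ meets each of the $k$ disjoint sets
$Y_j\setminus Y_{j-1}$. Since $|C|\le k$, we get $C\subseteq Y_k$. Then
$g\equiv_Ch$ and $h$ satisfies $B$, a contradiction. So $Y_k$ is as
required. \qed
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:trans}.}
By Lemma~\ref{lem:fit}, every model of~(\ref{eq:neg}) satisfies
$A\land\neg B$. Conversely, let $s,h\models A\land\neg B$, and take $Y$
from Lemma~\ref{lem:cert}. The sketch $Z(h,Y)$ has at most $m+4ck^3=L$
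pieces, and it satisfies $\Fit_A$ and $\neg\Sat_B$. So $(s,h)$
satisfies~(\ref{eq:neg}). Finally, every sketch has a model.
Hence~(\ref{eq:neg}) has a model with store $s$ iff $s$ falsifies
$P_L(A,B)$. \qed

\section{Checking Finite Ambiguity}\label{sec:cond}

For a given $c$, failure of $c$-ambiguity is a Presburger sentence. It
says that, for some store, a sketch with at most $m+(c+1)k$ pieces
satisfies $\Fit_A$, and satisfies $\Fit_B$ with $c+1$ different cut sets.
So a bound can be found by search when one exists. It remains to decide
whether one exists.

A \emph{chain} of a binary relation $E$ is a sequence
$\sigma_1,\dots,\sigma_n$ with $E(\sigma_i,\sigma_j)$ for all $i<j$. We
reduce our question to the existence of long chains.

\subsection{From Witnesses to Chains}

A \emph{state} $\sigma$ consists of
\begin{itemize}
\item values of the free variables of $A$ and $B$ and of the parameters;
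\item a sketch $Z$ with at most $m+2k$ pieces that satisfies $\Fit_A$;
\item the cut set $C$ of a witness with which $Z$ satisfies $\Fit_B$;
\item a marking of each piece of $Z$ as \emph{past} or \emph{future}.
\end{itemize}
For states $\sigma$ and $\sigma'$, with sketches $Z,Z'$ and cut sets
$C,C'$, let $\sigma\prec\sigma'$ mean that
\begin{itemize}
\item the values of the variables agree, $Z$ and $Z'$ have a common model,
and $C\ne C'$;
\item no cut of $Z'$ is inside a past piece of $\sigma$;
\item no cut of $Z$ is inside a future piece of $\sigma'$.
\end{itemize}
States can be padded to vectors of a fixed length. By
Lemma~\ref{lem:fit}(2), $\prec$ is then a Presburger relation.

\begin{lemma}\label{lem:chain}
$B$ fails to be finitely ambiguous under $A$ iff $\prec$ has arbitrarily
long chains.
\end{lemma}
\begin{proof}
Let $\sigma_1,\dots,\sigma_n$ be a chain, with sketches $Z_i$. We
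construct a common model $g_i$ of $Z_1,\dots,Z_i$ by induction on $i$. Let
$g_1$ be any model of $Z_1$. Given $g_i$, take a common model $g'$ of
$Z_i$ and $Z_{i+1}$. Let $g_{i+1}$ agree with $g_i$ on the past pieces of
$\sigma_i$, and with $g'$ on the future pieces. It arises from $g_i$ by
rewriting future pieces, which have no cut of $Z_1,\dots,Z_i$ inside. It
arises from $g'$ by rewriting past pieces, which have no cut of $Z_{i+1}$
inside. By Lemma~\ref{lem:basic}(2) it is a model of $Z_1,\dots,Z_{i+1}$.
Thus $g_n$ satisfies $A$ and has $n$ different cut sets for $B$.

Conversely, suppose the ambiguity is unbounded, and fix $n$. By Ramsey's
theorem, some model $(s,h)$ of $A$ has distinct cut sets
$C_1,\dots,C_{n+1}$ of the same size with the following property. Write
$y^i_p$ for the $p$-th smallest element of $C_i$. For all $p$ and $q$, the
result of comparing $y^i_p$ with $y^j_q$ is the same for all $i<j$.

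Let $Y_0$ be the cut set of a witness of $A$. For $i\le n$, let $\sigma_i$
have the sketch $Z_i=Z(h,Y_0\cup C_i\cup C_{n+1})$ and the cut set $C_i$.
Mark a piece of $Z_i$ as future iff it has inside a cut of some $C_l$ with
$i<l\le n$. Any cut of $Z_j$ inside a piece of $Z_i$ belongs to $C_j$. So
we only have to exclude that one piece of $Z_i$ has both $y^j_p$ and
$y^l_q$ inside, where $j<i<l\le n$.

In that case $y^l_q\ne y^i_q$, so the $q$-th coordinate is strictly
monotone. Hence $y^l_q$ lies strictly between $y^i_q$ and $y^{n+1}_q$.
Neither of these two cuts is inside the piece, so $y^j_p$ also lies
strictly between them. But $y^j_p$ compares with both in the same way,
because $j<i$ and $j<n+1$. This is a contradiction, so
$\sigma_1,\dots,\sigma_n$ is a chain. \qed
\end{proof}

\subsection{Long Chains in Presburger Relations}

Bergstr\"a{\ss}er et al.~\cite{BGLZ} decide the existence of infinite
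cliques in Presburger relations. Our question is different, as the
relation $>$ on $\N$ shows.

\begin{lemma}\label{lem:long}
It is decidable whether a Presburger relation $E$ on $\N^e$ has
arbitrarily long chains.
\end{lemma}
\begin{proof}
Write $E$ as a disjunction of conjunctions of linear inequalities and
congruences, including the conditions that all coordinates are
nonnegative. By Ramsey's theorem it suffices to consider chains that use
one disjunct, and whose members have one residue vector modulo the common
modulus. There are finitely many choices, and for each an affine
substitution removes the congruences. So we may assume that
$E(\sigma,\sigma')$ is a system
\[
\alpha_j(\sigma)+\beta_j(\sigma')\ge c_j\qquad(j\in J)
\]
over $\ZZ^e$, where $\alpha_j$ and $\beta_j$ are linear forms with integer
coefficients.

Call $b\in\ZZ^e$ a \emph{direction} if one of the following conditions
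holds for all $j$, and holds strictly for at least one $j$. Pairs are
ordered lexicographically.
\[
\begin{array}{ll}
\mbox{(D1)}&\alpha_j(b)+\beta_j(b)\ge0,\\
\mbox{(D2)}&(\beta_j(b),\alpha_j(b))\ge(0,0),\\
\mbox{(D3)}&(\alpha_j(b),\beta_j(b))\ge(0,0).
\end{array}
\]
We can decide whether a direction exists and find one if so. In that case
we delete the inequalities $j$ for which its condition is strict. This
does not change the answer. Indeed, let $\sigma_1,\dots,\sigma_n$ be a
chain of the smaller system. Add to $\sigma_i$ the vector $Kb$, $K^ib$ or
$K^{n+1-i}b$, in the cases (D1), (D2) and (D3) respectively. The left
sides of the remaining inequalities do not change. Those of the deleted
ones tend to infinity with $K$. For large $K$ we obtain a chain of the
original system.

After finitely many deletions there is no direction. We claim that there
are now arbitrarily long chains iff $E(\sigma,\sigma)$ holds for some
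$\sigma$, which is decidable. Such a $\sigma$ gives constant chains of
every length.

For the converse, suppose there are arbitrarily long chains but no such
$\sigma$. By Ramsey's theorem and compactness, some elementary extension
$\ZZ^*$ of $(\ZZ,+,<,0,1)$ contains a chain $(\sigma_i)_{i\in\ZZ}$ that is
indiscernible. This means that increasing tuples of equal length satisfy
the same formulas. Let $\|v\|$ be the maximum of all $|\alpha_j(v)|$ and
$|\beta_j(v)|$. We have $\|\sigma_1-\sigma_0\|\ge1$, since otherwise
$E(\sigma_0,\sigma_0)$ holds. Reversing the sequence exchanges $\alpha_j$
with $\beta_j$, and (D2) with (D3). So we may assume
$\|\sigma_1-\sigma_0\|\le\|\sigma_2-\sigma_1\|$.

Put $\tau_i=\sigma_i-\sigma_0$. By indiscernibility, a single one of the
forms $\pm\alpha_j,\pm\beta_j$ attains $\|\sigma_l-\sigma_i\|$ for all
$i<l$. Hence for $i\ge1$,
\[
\|\tau_{i+1}\|=\|\tau_i\|+\|\sigma_{i+1}-\sigma_i\|\ge2\|\tau_i\|.
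\]
By indiscernibility again, $\|\tau_2\|\ge2^n\|\tau_1\|$ for all $n\in\N$.
Let $H$ be the set of $a\in\ZZ^*$ with $|a|\le n\|\tau_1\|$ for some
$n\in\N$. It is a convex subgroup that contains $\ZZ$ but not
$\|\tau_2\|$.

A finite system of homogeneous linear equations and strict inequalities
that is solvable in an ordered abelian group is solvable in $\ZZ$, by
Fourier--Motzkin elimination. So each $v\in(\ZZ^*)^e$ has a
\emph{rounding} $b\in\ZZ^e$: each of the forms $\alpha_j$, $\beta_j$ and
$\alpha_j+\beta_j$ has at $b$ the sign that it has at $v$ in $\ZZ^*/H$.

From $E(\sigma_0,\sigma_1)$ we get $(\alpha_j+\beta_j)(\sigma_0)\ge0$
modulo $H$. A rounding of $\sigma_0$ is not a direction, so all these
values lie in $H$. Then $E(\sigma_2,\sigma_3)$ gives
\[
\alpha_j(\tau_2)+\beta_j(\tau_3)\ge0\quad\mbox{modulo }H.
\]
If $\beta_j(\tau_2)\notin H$, indiscernibility gives
$|\beta_j(\tau_3)|>n\|\tau_2\|$ for all $n\in\N$. So $\beta_j(\tau_3)>0$,
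and hence $\beta_j(\tau_2)>0$. If $\beta_j(\tau_2)\in H$, indiscernibility
gives $\beta_j(\tau_3)\in H$, so $\alpha_j(\tau_2)\ge0$ modulo $H$. Thus a
rounding of $\tau_2$ satisfies (D2) for all $j$. It does so strictly for
some $j$, because $\|\tau_2\|\notin H$. So there is a direction, a
contradiction. \qed
\end{proof}

Theorem~\ref{thm:cond} follows from Lemmas~\ref{lem:chain}
and~\ref{lem:long}.

\section{Definability, Negation and Splitting}\label{sec:def}

Lemma~\ref{lem:cert} shows that good cuts exist, but does not single them
out. This section computes cuts in a canonical way. It makes no assumption
on ambiguity.

\subsection{Search Functions}

We consider total functions $f(\vec x,h)$ with values in tuples of
numbers, where $h$ ranges over the heaps with at most $m$ blocks. Lists of
bounded length are padded with zeros. The parameters of $\mu$ are among
$\vec x$ and stay fixed. The \emph{search functions} form the least class
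that contains
\begin{itemize}
\item the Presburger-definable functions of $\vec x$,
\item the list of the endpoints of the blocks of $h$,
\item the \emph{probe} $\mu(h[a,b])$, taken to be zero unless
$\emptyset\ne[a,b]\subseteq\Dom(h)$,
\end{itemize}
and is closed under tupling, composition in the numerical arguments, and
\emph{monotone search}. The last operation applies to a function
$f(\vec x,p,h)\in\{0,1\}$ that is nondecreasing in $p$ for all $\vec x$
and $h$. It yields
\[
\min\bigl(\{p\in[a,b]\mid f(\vec x,p,h)=1\}\cup\{b+1\}\bigr),
\]
which binary search can evaluate. Definition by cases is an instance of
composition. For a list $Y$ of bounded length, $Z(h,Y)$ is a search
function of $Y$ and $h$.

\begin{lemma}\label{lem:graph}
From a search function $f$ one can compute an assertion
$G_f(\vec x,\vec r)$ that holds iff $h$ has at most $m$ blocks and
$f(\vec x,h)=\vec r$, and such that $\exists\vec r\,G_f$ is unambiguous.
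\end{lemma}
\begin{proof}
We describe $f$ by a finite system of conditions on unknowns $\vec w$.
Each condition is a Presburger formula, or equates unknowns with a probe
or with the list of block endpoints. For all $\vec x$ and $h$ the system
will have exactly one solution, and $f(\vec x,h)$ will be a part of it.

This is clear for the initial functions. For tupling and composition we
join the systems. For monotone search we add an unknown $p$, one copy of
the system for $f$ at $p$, and one copy at $\max(p-1,0)$. If $a>b$ we
require $p=b+1$. Otherwise we require
\[
a\le p\le b+1,\qquad p=b+1\lor f(p)=1,\qquad p=a\lor f(p-1)=0.
\]
By monotonicity exactly one $p$ qualifies.

Let $Y$ consist of the numbers $a$ and $b+1$ for all probes $\mu(h[a,b])$
in the system. The sketch $Z=Z(h,Y)$ has a bounded number of pieces, and
all probes and block endpoints are Presburger functions of $Z$ and their
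arguments. We put $G_f=\bigvee_n\exists\vec wZ(\Pi_n\land\Sigma_Z)$. The
formula $\Pi_n$ says that $Z$ is an $n$-sketch, that its pieces are the
$Y$-pieces of a domain with at most $m$ blocks, and that $\vec w$ solves
the system with output $\vec r$. Both $\vec w$ and $Z$ are determined by
$\vec x$ and $h$. \qed
\end{proof}

\subsection{The Definability Theorem}

An assertion $B(\vec x,\vec r)$ \emph{determines} $\vec r$ if, for all
values of $\vec x$ and all heaps, at most one value of $\vec r$ satisfies
it.

\begin{theorem}[Definability]\label{thm:def}
If $B(\vec x,\vec r)$ determines $\vec r$, one can compute a search
function $f$ such that $\vec r=f(\vec x,h)$ in every model of $B$.
\end{theorem}
\begin{proof}
Fix $\vec x$ and $h$, and use the notation of Section~\ref{sec:correct}.
Witnesses and repairs are those of $\exists\vec rB$. The \emph{value} of a
witness is its value of $\vec r$. Put $q=2k^2+1$. Sets of cuts are
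represented by lists of bounded length, and unions of intervals by lists
of endpoints. Both are always intersected with $\Gamma=[1,M]$.

\medskip\noindent\emph{Step 1: values obtainable within $U$.}
Fix $Y\subseteq\Gamma$. For $U\subseteq\Gamma$, let $V(U)$ be the set of
values of the witnesses that occur in some heap
$g\approx_{U\setminus Y}h$ and whose cut set is contained in $Y\cup U$.
The set $V(U)$ grows with $U$.

Let $Y^U$ consist of $Y$ and those elements of $\Gamma\setminus U$ that
are adjacent to an element of $U$. In the definition of $V(U)$ we may
replace $g\approx_{U\setminus Y}h$ by $g\equiv_{Y^U}h$. The former implies
the latter, since $Y^U$ avoids $U\setminus Y$. Conversely, let
$g\equiv_{Y^U}h$ have a witness with cut set $C\subseteq Y\cup U$. A
maximal interval of $\Gamma\setminus Y^U$ that meets $C$ also meets $U$,
and so it is contained in $U\setminus Y$. Hence Lemma~\ref{lem:trim} gives
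$g'\approx_{U\setminus Y}h$ with the same witness.

As in the definition of $\Sat_B$, the set $V(U)$ is therefore
Presburger-definable from $\vec x$, $Y$, $U$ and $Z(h,Y^U)$. So the truth
value $Q_0(U)$ of ``$V(U)\ne\emptyset$'' is a search function. The same is
true of the lexicographically least element $v(U)$ of $V(U)$, taken to be
zero if $V(U)$ is empty.

\medskip\noindent\emph{Step 2: nested searches.}
Let $Q_{j+1}(U)$ say that there are $q$ pairwise disjoint nonempty
intervals $I\subseteq\Gamma$ with $Q_j(U\cup I)$. By induction, every
$Q_j$ is monotone in $U$. For $j$ and $U$ we define the \emph{greedy
intervals} $[a_i,p_i]$, $1\le i\le q$, by $a_1=1$, $a_{i+1}=p_i+1$ and
\[
p_i=\min\bigl(\{p\in[a_i,M]\mid Q_j(U\cup[a_i,p])\}\cup\{M+1\}\bigr).
\]
Then $Q_{j+1}(U)$ holds iff $p_q\le M$. Indeed, if $p_q\le M$ the greedy
intervals will do. Conversely, given $q$ suitable intervals from left to
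right, monotonicity shows by induction on $i$ that $p_i$ is at most the
right endpoint of the $i$-th one. Each $p_i$ is obtained by monotone
search. So all $Q_j$ with $j\le k$ are search functions.

Using the same $a_i$ and $p_i$, define the search functions
\[
T_0(U)=\emptyset,\qquad
T_{j+1}(U)=\bigcup_{i\le q}\bigl(\{p_i\}\cup T_j(U\cup[a_i,p_i-1])\bigr).
\]
We claim the following.
\begin{quote}
$(*)$ If $Q_j(U)$ fails, and the nonempty intervals
$I_1,\dots,I_j\subseteq\Gamma$ avoid $T_j(U)$, then
$V(U\cup I_1\cup\dots\cup I_j)=\emptyset$.
\end{quote}
For $j=0$ this is the definition. Suppose $Q_{j+1}(U)$ fails. Then
$p_q=M+1$, so the greedy intervals cover $\Gamma$. Since $I_1$ avoids all
$p_i$, it is contained in some $[a_i,p_i-1]$. By minimality of $p_i$,
$Q_j(U\cup[a_i,p_i-1])$ fails. Apply the induction hypothesis to this set
and $I_2,\dots,I_{j+1}$, and use monotonicity of $V$. This proves $(*)$.

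\medskip\noindent\emph{Step 3: the function $f$.}
Start with $Y=\emptyset$ and perform at most $k+1$ rounds. In each round,
form $V$, $Q_j$ and $T_j$ for the current $Y$, and take the first case
that applies.
\begin{enumerate}
\item $Q_0(\emptyset)$ holds. Output $v(\emptyset)$.
\item $Q_k(\emptyset)$ holds. Build a tree of depth $k$ with root
$\emptyset$. A node $U$ at depth $k-j-1$ satisfies $Q_{j+1}(U)$. Its
children are the $q$ sets $U\cup[a_i,p_i]$ given by its greedy intervals.
Each of the $q^k$ leaves $U$ has $V(U)\ne\emptyset$. Output the most
frequent value of $v(U)$ among the leaves, taking the least one in a tie.
\item Otherwise replace $Y$ by $Y\cup T_k(\emptyset)$ and go to the next
round.
\end{enumerate}
If no round gives an output, output zero. All lists have lengths bounded
in terms of $k$, so this defines a search function.

\medskip\noindent\emph{Step 4: correctness.}
Suppose $h$ has a witness with value $\vec r$ and cut set $C$.

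In Case 1, $g\approx_\emptyset h$ means $g=h$. So $v(\emptyset)=\vec r$.

In Case 2, the greedy intervals at a node are disjoint, so at most $k$ of
the $q$ intervals meet $C$. Hence the fraction of leaves that meet $C$ is
at most $k^2/q<1/2$. Let $U$ be any other leaf. Every
$g\approx_{U\setminus Y}h$ satisfies $g\equiv_Ch$, and so it has a witness
with value $\vec r$. Since $B$ determines $\vec r$, all witnesses in $g$
have this value. Thus $v(U)=\vec r$, and the output is $\vec r$.

In Case 3, let $U$ be a $Y$-repair. Then $V(U)\ne\emptyset$, and
$U\ne\emptyset$ because Case 1 does not apply. So $U$ is a union of $k$
nonempty intervals, with repetitions allowed. By $(*)$ it meets
$T_k(\emptyset)$. Lemma~\ref{lem:progress} with $g=h$ shows that the round
adds a new element of $C$ to $Y$. As $|C|\le k$, this cannot happen in all
$k+1$ rounds. So some round outputs $\vec r$. \qed
\end{proof}

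\begin{remark}
All searches above range over $\Gamma$. For fixed $B$, the number of
probes needed to evaluate $f$ is therefore polynomial in $\log M$. A
bounded number would not suffice. Consider the succedent of~(\ref{eq:ex})
with $i$ free, with $x=0$, and with the order summary without parameters.
On the arrays $0^j1^{n-j}$, $0<j<n$, a given probe has at most three
possible answers. So at least $\log_3(n-1)$ probes are needed to find $i$.
\end{remark}

\subsection{Negation}

An assertion has only models with a bounded number of blocks. For this
reason we consider negation relative to an antecedent $A$.

\begin{theorem}[Characterization of Negation]\label{thm:neg}
For assertions $A$ and $B$ the following are equivalent.
\begin{enumerate}
\item $A\land\neg B$ is equivalent to an assertion.
\item Some search function computes the truth value of $B$ on all models
of $A$.
\item Both $B$ and $\neg B$ are equivalent under $A$ to unambiguous
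assertions.
\item $B$ is equivalent under $A$ to an assertion that is finitely
ambiguous under $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1), and let $B_0$ be an assertion equivalent to $A\land\neg B$. By
Lemma~\ref{lem:fit}(3) there is an assertion $B_1$ equivalent to
$A\land B$. For a fresh variable $r$, the assertion
$(r=0\land B_0)\lor(r=1\land B_1)$ determines $r$. Choose $m$ large enough
for it and for $A$. Theorem~\ref{thm:def} gives (2).

If $f$ is as in (2), then $G_f(\vec x,1)$ and $G_f(\vec x,0)$ prove (3),
by Lemma~\ref{lem:graph}. Clearly (3) implies (4). Finally (4) implies (1)
by Theorem~\ref{thm:trans}. \qed
\end{proof}

So finite ambiguity is, up to equivalence, the weakest condition under
which the counter-models of an entailment can be described by symbolic
heaps.

\subsection{Splitting of Entailments}

An assertion is \emph{precise}~\cite{OYR} if, for each store, every heap
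has at most one subheap that satisfies it. A precise assertion need not be
finitely ambiguous. The succedent in the undecidability proof of
Section~\ref{sec:other} is precise.

\begin{theorem}[Splitting]\label{thm:split}
From an assertion $A$ and a precise assertion $B_1$, one can compute
assertions $A_1$ and $A_2$ such that $A\models A_1*A_2$ and, for every
assertion $B_2$,
\[
A\models B_1*B_2\quad\mbox{iff}\quad
A_1\models B_1\ \mbox{ and }\ A_2\models B_2.
\]
\end{theorem}
\begin{proof}
Let $m_0\ge1$ bound the number of atoms in the disjuncts of $A$ and $B_1$.
Let $B(\vec x,\vec r)$ say that the heap has at most $m_0$ blocks, and has
a subheap that satisfies $B_1$ and whose list of block endpoints is
$\vec r$. This is an assertion: the rest of the heap is a separating
conjunction of at most $2m_0$ atoms $\Arr(t,u)$, and the conditions on
blocks are pure. By precision, $B$ determines $\vec r$. Let $f$ be given
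by Theorem~\ref{thm:def}, with $m=3m_0$.

For a model $(s,h)$ of $A$, let $h_1$ be the restriction of $h$ to the
union of the intervals listed by $f(\vec x,h)$, and let $h_2$ be the rest
of $h$. We construct $A_i$ so that its models are exactly the pairs
$(s,h_i)$ obtained in this way.

For $I\subseteq[1,n]$, let $\Pi_{n,I}$ be the conjunction of $\Sk_n(Z)$,
$\Fit_A(Z)$, $\Fit_{G_f(\vec x,\vec r)}(Z)$, and the following condition:
the pieces with index in $I$ are contained in the union of the intervals
listed by $\vec r$, and the other pieces are disjoint from it. Every model
of $A$ has such a sketch, with $n$ below a computable bound. To obtain it,
cut at a witness of $A$, at a witness of $G_f$, and at both ends of the
listed intervals. Let $\Sigma_Z^I$ be the part of $\Sigma_Z$ with indices
in $I$, and put
\[
A_1=\bigvee_{n,I}\exists\vec rZ\bigl(\Pi_{n,I}\land\Sigma_Z^{I}\bigr),\qquad
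A_2=\bigvee_{n,I}\exists\vec rZ\bigl(\Pi_{n,I}\land
\Sigma_Z^{[1,n]\setminus I}\bigr).
\]
Each $(s,h_i)$ satisfies $A_i$. Conversely, a model of $A_i$ extends to a
model $h$ of the whole sketch $Z$, by filling the omitted pieces. Then $h$
satisfies $A$ and $f(\vec x,h)=\vec r$, so the given model is $(s,h_i)$.

It follows that $A\models A_1*A_2$, which also gives the implication from
right to left. Suppose $A\models B_1*B_2$. In every model of $A$, the
function $f$ lists the blocks of the unique subheap that satisfies $B_1$.
So $h_1$ satisfies $B_1$ and $h_2$ satisfies $B_2$. Hence $A_1\models B_1$
and $A_2\models B_2$. \qed
\end{proof}

\section{Conclusion and Future Work}

We studied symbolic heaps whose arrays carry a Presburger summary of their
contents. Values that an assertion determines are computed by nested
binary searches. This identifies the assertions that can be negated
relative to an antecedent with the finitely ambiguous ones, up to
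equivalence. It also finds the splitting point of an entailment at a
precise conjunct. Finite ambiguity is decidable, and so is entailment
under this condition.

The procedures have not been implemented. The search functions of
Section~\ref{sec:def} are large, so the assertions produced by splitting
may be much larger than the given antecedent, and we claim no gain in
efficiency from them. The complexity of checking finite ambiguity is left
open. Finally, our system has no lists or trees. Extending the results to
them requires a version of the gluing lemma in which rewriting may change
the addresses of cells.

\end{document}
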